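# REINFORCE Converges to the Worst Value in an Undiscounted Total-Reward MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular softmax REINFORCE reaches the optimal value of every finite-horizon MDP at every constant step size. For undiscounted total-reward MDPs, which model the post-training of language models, Lee and Ryu recently proved that projected and natural policy gradient converge. We show that their guarantees cannot be extended to REINFORCE. On one deterministic MDP with two transient states and returns in $\{0,1\}$, the optimal value is $1$, yet the value of REINFORCE converges in probability to $0$, faster than any power of the iteration count. This holds for every constant step size, batch size and initialization. For step sizes of order $k^{-a}$ on the same MDP, we locate the critical exponent: convergence to the optimal value has probability one for $1/2<a\le1$ and probability zero for $0\le a<1/2$.

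## 1 Introduction

REINFORCE (Williams, 1992) is the basic sampled form of the policy gradient method. In the tabular finite-horizon setting, it converges to optimality with any constant step size (Robertson et al., 2025).

Language models, however, are often trained with a binary terminal reward, no discounting, and an episode length that the policy controls. Lee and Ryu (2025) model this by undiscounted total-reward MDPs with finite values. They prove a policy gradient theorem and analyze projected policy gradient, natural policy gradient, and a stochastic natural policy gradient with a generative model. They leave the softmax method without preconditioning for future work. Since REINFORCE samples their gradient without bias, one would expect it to converge as well.

**Contribution.** We give one MDP in their class on which REINFORCE fails for every constant step size, batch size and initialization. Its value tends in probability to the minimum over all policies, and its total reward over $K$ iterations is $K^{o(1)}$ in probability (Theorem 3.1). Exact gradients, discounting, or square-summable steps each restore convergence on this MDP (Proposition 6.1). Steps of order $k^{-a}$ with $a<1/2$ do not (Theorem 6.2).

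### 1.1 Related works

**Convergence of softmax policy gradient.** With exact gradients and discounting, the method converges globally (Agarwal et al., 2021; Mei et al., 2020). For sampled gradients, Zhang et al. (2021) obtain sublinear regret using a log barrier. Mei et al. (2024) prove almost sure convergence at every constant step size for bandits without ties. The closest positive result is that of Robertson et al. (2025), who allow ties and finite-horizon MDPs. Our theorem shows that their finite horizon cannot be weakened to bounded returns together with almost sure termination of every softmax policy.

**Failures of policy gradient.** Li et al. (2021) show that the exact method can be exponentially slow, although it converges. Sampled natural policy gradient can commit to a suboptimal action with positive probability (Chung et al., 2021; Mei et al., 2021). Nota and Thomas (2020) obtain convergence to a worst policy for a biased update, and Lin et al. (2025) give failures under function approximation. Kumar et al. (2026) observe reward collapse empirically for discontinuous rewards. In our example the gradient is unbiased, the policy is tabular, and the failure probability tends to one however small the constant step size is.

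## 2 REINFORCE for undiscounted total-reward MDPs

We use the setting of Lee and Ryu (2025). The MDP $(\mathcal S,\mathcal A,P,r,\mu)$ is finite, and every policy has finite expected total positive and negative reward. The policy is $\pi_\theta(a\mid s)\propto\exp(\theta_{s,a})$, and $V^\pi$ is the expected total reward. An episode starts from $\mu$ and ends on entering a recurrent state.

At iteration $k=0,1,\dots$, REINFORCE draws $B$ independent episodes from the current policy $\pi_k$, with returns $R_1,\dots,R_B$, and sets
$$
\theta\leftarrow\theta+\eta^{(k)}\sum_{b=1}^B R_b\sum_t\nabla_\theta\log\pi_\theta(a_{b,t}\mid s_{b,t}).
$$
Each of the $B$ terms has mean $\nabla_\theta V_\mu^{\pi_\theta}$. Averaging over the batch only rescales the step size. In our example the reward arrives at the last step, so using the reward-to-go gives the same algorithm.

## 3 Troubles with sampled gradients

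Consider the following deterministic MDP. Each entry gives the next state and the reward.

| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $s_1$ | $s_2,\ 0$ | $s_2,\ 0$ | $s_3,\ 1$ |
| $s_2$ | $s_1,\ 0$ | $s_3,\ 0$ | $s_3,\ 0$ |
| $s_3$ | $s_3,\ 0$ | $s_3,\ 0$ | $s_3,\ 0$ |

At $s_1$ the agent can answer correctly or wait in one of two equivalent ways. At $s_2$ it can resume or give up. Returns lie in $\{0,1\}$, and $V^\star(s_1)=V^\star(s_2)=1$. We allow any $\mu$ with $\mu(s_3)<1$. Note that $0\le V_\mu^\pi\le V^\pi(s_1)$.

**Theorem 3.1.** *Run REINFORCE on this MDP with any constant step size $\eta>0$, any batch size $B$, and any initial parameter. For every $m\ge1$, with probability tending to one as $K\to\infty$, all iterations $K\le k\le K^m$ collect zero reward and satisfy*
$$V^{\pi_k}(s_1)\le K^{-m}.$$

In particular, $k^mV_\mu^{\pi_k}\to0$ in probability for every $m$. The expected regret over $K$ iterations is $(1-o(1))BKV_\mu^\star$, which is asymptotically the largest possible.

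The proof also shows that the probability of giving up tends to zero. The policies therefore approach, in probability, the set of policies that loop forever. These are greedy for $Q^\star$ and have value zero. This is Pathology 2 of Lee and Ryu, which the methods they analyze avoid.

Informally, an episode with many waits of both kinds produces a large random difference between the two waiting logits. One of them then overwhelms the correct answer, rewards stop, and so do the updates. Recovery takes exponential time in the size of the shock. We prove that almost all late iterations fall within such a recovery.

## 4 Loop structure of the update

### 4.1 Coordinates and one-step estimates

Let $\theta_1,\theta_2,\theta_3$ be the logits at $s_1$. Their sum is conserved, and we normalize it to zero. Define
$$
p=\pi(a_3\mid s_1),\qquad \beta=1-\pi(a_1\mid s_2),\qquad w_i=\frac{\pi(a_i\mid s_1)}{1-p}\quad(i=1,2),
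$$
$$
\rho=(1-p)(1-\beta),\qquad \nu=\frac\rho{1-\rho},\qquad \lambda=w_1w_2\nu,\qquad V=V^\pi(s_1)=\frac p{1-\rho}.
$$
Thus $\rho$ is the probability of completing a loop $s_1\to s_2\to s_1$. We also use
$$
d=\theta_1-\theta_2,\qquad u=\max(\theta_1,\theta_2)-\theta_3=\tfrac12|d|-\tfrac32\theta_3,\qquad y=\log\frac{1-\beta}\beta,
$$
$$
z=\min(u,y)-|d|=\min\left(-\tfrac32\theta_3-\tfrac12|d|,\ y-|d|\right). \tag{1}
$$

Only iterations with a rewarded episode change $\theta$. We call them *updates* and index them by $j=0,1,\dots$. A subscript $j$ denotes a value just before update $j$, and a prime denotes a value just after an update. Step sizes are bounded by $\eta$. The step size $\eta_j$ of update $j$ is revealed before its batch. We set
$$\sigma_j=\eta_j\sqrt{\lambda_j}.$$

Suppose an update has $S\ge1$ rewarded episodes, of which $\iota$ start at $s_2$. Given $(S,\iota)$, their numbers of loops are independent with law $(1-\rho)\rho^n$, $n\ge0$. Each loop independently uses $a_i$ with probability $w_i$. Let $N$ be the total number of loops and $N_2$ the number using $a_2$. Put
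$$
\zeta=N_2-Nw_2,\qquad \xi=S(1-p)-Np,\qquad \psi=Ne^{-y},\qquad \chi=\psi-\xi=\frac{N(1-\rho)-S\rho}{1-\beta}.
$$
Differentiating the softmax gives
$$
\Delta\theta_3=\eta_j\xi,\qquad \Delta\theta_2=\eta_j(\zeta-w_2\xi),\qquad \Delta d=-\eta_j\big(2\zeta+(w_1-w_2)\xi\big), \tag{2}
$$
$$
\eta_j(N+\iota)\beta\le\Delta y\le2\eta_j(N+\iota)\beta. \tag{3}
$$
Moreover, $\Delta y$ is a $2\eta_j\beta$-Lipschitz function of $N+\iota$. Since $y$ never decreases, $1-\beta\ge1/\kappa$, where $\kappa=1+e^{-y_{\rm init}}$. Finally, let
$$
W_j=\sum_{i<j}\eta_i\chi_i,\qquad Y_j=\sum_{i<j}\eta_i\psi_i,\qquad\text{so that}\qquad \theta_{3,j}=\theta_{3,0}+Y_j-W_j.
$$

Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $\eta$, $B$, $\mu$ and the initial parameter unless indicated. The results of this section hold uniformly when the process is restarted from any point with $y\ge y_{\rm init}$. We write $u_\pm=\max(\pm u,0)$.

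**Lemma 4.1.** *We have*
$$
\lambda\asymp e^z,\qquad \rho\asymp e^{-u_-},\qquad e^{-u_+}\asymp p\le V\le\kappa e^{y-u}, \tag{4}
$$
$$
\Delta Y\le\kappa\,\Delta y,\qquad y_j\le\max\{y_0,\log(j+1)\}+2Y_j+C. \tag{5}
$$
*Given the past and $(S,\iota)$, we have $\mathbb E\chi=0$, $\mathbb E[\zeta\mid N]=0$, $\mathbb E\xi=S(1-V)$, $\mathbb E\xi^2\ge\rho/2$, and*
$$
\mathbb E\chi^2\asymp\rho,\qquad \mathbb E\zeta^2=S\lambda,\qquad \mathbb E\big[|\xi|+\psi^2+\psi^4+\chi^4\big]\le C\rho,\qquad \mathbb E\zeta^4\le C\lambda(1+\lambda), \tag{6}
$$
$$
\mathbb E\psi\le C\rho e^{u_+-y},\qquad \mathbb E[Np]\le C\rho e^{y-u},\qquad \mathbb E|\zeta|\le C\rho\,(e^{-|d|}+e^z). \tag{7}
$$

**Lemma 4.2.** *Condition on the past and $(S,\iota)$.*

*(a) An interval of length $D\ge1$, whose position may depend on $N$, contains $\zeta$ with probability at most $CD/\sqrt\lambda$.*

*(b) For each $M>0$ there are $c_M,D_M>0$ such that every interval $I\subset[-M\sqrt\lambda,M\sqrt\lambda]$ with $|I|\ge D_M$ satisfies $\mathbb P(\zeta\in I,\ N\le2B\nu)\ge c_M|I|/\sqrt\lambda$.*

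**Corollary 4.3.** *Fix $M>0$, and let $\lambda$ be sufficiently large.*

*(Jump) With probability at least $c_M$, we have $|d'|-|d|\in[M\sigma,3M\sigma]$, while $\theta_3$ and $y$ change by $O(1)$.*

*(Boost) If $\sigma\le|d|$, then with probability at least $c$, we have $z'\ge z+\sigma/8$ and $|d'|\le|d|$.*

A boost makes the next shock exponentially larger than the current one. It requires a wide gap $|d|$, which we arrange next.

### 4.2 Reaching large noise with a wide gap

Let $Z_j=\sum_{i<j}\eta_i(b_i\zeta_i+\tilde b_i\chi_i)$, where $b_i\in\{-1,1\}$ and $\tilde b_i\in[0,1]$ are predictable. The martingales $W$ and $Z$ are nonnegatively correlated, so with constant probability neither falls by much.

**Lemma 4.4 (Steering).** *For every $L\ge1$ there are $\varepsilon_L,c_L\in(0,1)$ such that the following holds for large $h$. Let $\tau$ be a stopping time with $\sigma_j\le\varepsilon_Lh$ for $j<\tau$, and let $T=\tau\wedge\inf\{j:W_j+Z_j\ge Lh\}$. With probability at least $c_L$:*

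1. *$\sum_{j<T}\eta_j^2(\rho_j+\lambda_j)\le h^3$;*
2. *$\eta_j(|\chi_j|+|\zeta_j|+\psi_j)\le h$ for all $j<T$;*
3. *$W_j-W_i\ge-h$ and $Z_j-Z_i\ge-h$ for all finite $i\le j\le T$.*

**Lemma 4.5.** *There is $C_0\ge1$ such that for every $\Lambda\ge C_0$ there are $\varepsilon_\Lambda,c_\Lambda\in(0,1)$ with the following property for large $h$. Suppose $C_0h\le|d_0|\le\Lambda h$ and $\theta_{3,0}\le\Lambda h$. Let $\tau$ be a stopping time with $\eta_j\ge e^{-h/4}$ and $\sigma_j\le\varepsilon_\Lambda h$ for $j<\tau$. With probability at least $c_\Lambda$, we have $\tau<\infty$, $\sum_{j<\tau}\eta_j^2\rho_j\le h^3$, and for all $j\le\tau$,*
$$
|d_0|/C_0\le|d_j|\le C_0\Lambda h,\qquad Y_j\le C_0\Lambda h,\qquad u_j\ge\min(u_0,y_0)-C_0h.
$$

The proofs are in Appendix A.

## 5 Collapse with constant step size

In this section $\eta_j=\eta$, so $\sigma\asymp e^{z/2}$. Let $T_x=\inf\{j:|d_j|\ge x\}$. We first show that the other coordinates stay of order $x$ until this time.

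**Lemma 5.1.** *For large $x$, the time $T_x$ is almost surely finite, and*
$$
\mathbb E\sum_{j<T_x}\big(\rho_j+\min(\lambda_j,x^2)\big)\le Cx^2,\qquad \mathbb E\Big[Y_{T_x}+\max_{j\le T_x}|\theta_{3,j}|\Big]\le Cx.
$$

A typical shock has size comparable to $x$ only when $z$ is near $2\log x$. The next two lemmas show that $z$ is unlikely to land there.

**Lemma 5.2.** *Let $\ell$ be large and $z<t$. Every interval $I\subset[t+\ell,\infty)$ of length $D\ge1$ satisfies*
$$\mathbb P(z'\in I)\le C\sqrt{D/\ell}\ \mathbb P(z'\ge t).$$

**Lemma 5.3.** *As $x\to\infty$, the probability that $|z_j-2\log x|\le\sqrt{\log x}$ for some $j\le T_x$ tends to zero.*

Lemma 4.5, on the other hand, prevents the gap from reaching $x$ through small shocks alone. The gap must therefore overshoot.

**Proposition 5.4.** *$|d_{T_x}|/x\to\infty$ in probability as $x\to\infty$.*

Theorem 3.1 follows by taking $x$ to be a small multiple of $\log K$. The gap crosses $x$ before iteration $K$ and lands far beyond $\log K$. Appendix B gives the proofs.

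## 6 What restores convergence

The failure needs sampling, the absence of discounting, and steps that do not decay too quickly.

**Proposition 6.1.** *On the MDP of Section 3, $V^{\pi_k}(s_1)\to1$ almost surely in each of the following cases:*

1. *exact gradients are used, with any constant step size;*
2. *REINFORCE is used with $\sum_k\eta^{(k)}=\infty$ and $\sum_k(\eta^{(k)})^2<\infty$;*
3. *REINFORCE is used with any constant step size, and each loop is discounted by $\gamma\in(0,1)$, meaning that $a_1$ at $s_2$ leads to $s_3$ with probability $1-\gamma$.*

*In the setting of Theorem 3.1, $\limsup_kV^{\pi_k}(s_1)=1$ almost surely.*

The last statement shows that Theorem 3.1 cannot be strengthened to almost sure convergence. For polynomial schedules, the exponent $1/2$ in case 2 cannot be lowered.

**Theorem 6.2.** *Let $\mu(s_2)>0$ and $\eta^{(k)}=\eta(k+1)^{-a}$ with $0\le a<1/2$. For every $\eta>0$, batch size and initial parameter,*
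$$\liminf_{k\to\infty}V^{\pi_k}(s_1)=0\qquad\text{almost surely.}$$

Appendix C proves both results.

## 7 Conclusion

The finite-value assumption of Lee and Ryu suffices for the algorithms they study. It does not suffice for REINFORCE, even with deterministic transitions, nonnegative rewards and a full-support initial distribution. An extension of their theory to REINFORCE must restrict the step sizes or the MDP, or modify the update.

Our results are asymptotic, and we have not estimated when the collapse begins. We leave open the exponent $a=1/2$, convergence in probability for $0<a<1/2$, and the effect of baselines and clipping.

## A Omitted proofs in Section 4

### A.1 Proof of Lemma 4.1

We have $p/(1-p)\asymp e^{-u}$, $w_1w_2\asymp e^{-|d|}$, and
$$1/\nu=e^{-y}+(1+e^{-y})\,p/(1-p).$$
Hence $\nu\asymp e^{\min(u,y)}$. Together with $\beta\le1-\rho\le1$, this gives (4).

The first part of (5) follows from (3) and $\psi=N\beta/(1-\beta)$. For the second, (3) gives $\Delta y\le2\Delta Y+2\eta B\min(1,e^{-y})$. Sum this from the last time up to $j$ at which $y\le\max\{y_0,\log(j+1)\}$.

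A variable $G$ with law $(1-\rho)\rho^n$ has mean $\nu$, variance $\rho/(1-\rho)^2$, and $\mathbb EG^m\le C(\nu+\nu^m)$ for $1\le m\le4$. Thus $\mathbb E[((1-\rho)N)^m]\le C\rho$. This gives the claims on $\chi$ and the bounds on $\xi,\psi$ in (6). The variable $\xi$ has mean $S(1-V)$ and variance $S\rho V^2$, so $\mathbb E\xi^2\ge\rho/2$.

Given $N$, the variable $\zeta$ is a centered binomial with variance $v=Nw_1w_2$. Its fourth moment is at most $3v^2+v$, and its first absolute moment is at most $2v$. This completes (6). For (7), use $\nu=\rho(1+\nu)$, $\nu p=\rho V$ and $\lambda=\rho(w_1w_2+\lambda)$. ∎

### A.2 Proofs of Lemma 4.2 and Corollary 4.3

By the Berry–Esseen theorem, the distribution function of a centered binomial with variance $v>0$ is uniformly within $v^{-1/2}$ of that of $\mathcal N(0,v)$.

For (a), we may assume $\lambda\ge1$. Since $N$ dominates $G$ and $\mathbb P(G=n)\le1/\nu$, the probability is at most
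$$
\frac1\nu+\frac{CD}{\sqrt{w_1w_2}}\Big(\frac1\nu\sum_{1\le n\le\nu}n^{-1/2}+\nu^{-1/2}\Big)\le\frac{CD}{\sqrt\lambda}.
$$

For (b), taking $D_M$ large forces $\lambda$, and hence $\nu$, to be large. Then $\mathbb P(\nu\le N\le2B\nu)\ge c$. On this event $v\in[\lambda,2B\lambda]$, so the Gaussian mass of $I$ is at least $c_M|I|/\sqrt\lambda$. For large $D_M$, this is at least twice the approximation error $2/\sqrt\lambda$.

For the corollary, note that $|\xi|+N\beta=O(1)$ when $N\le2B\nu$. Set $\operatorname{sgn}0=1$. For a jump, apply (b) to the event $-\operatorname{sgn}(d)\zeta/\sqrt\lambda\in[M,5M/4]$. For a boost, apply it to $\operatorname{sgn}(d)\zeta/\sqrt\lambda\in[1/4,1/3]$. The claims follow from (1)–(3). ∎

### A.3 Proof of Lemma 4.4

Let $n=\lceil4L\rceil$, $g=h/(2n)$ and $\varepsilon=\varepsilon_L$. Divide time into stages. A stage ends at $\tau$, or when the change of $W$ or $Z$ since its start leaves $(-g,h/2)$.

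Consider one stage, conditionally on the past. Let $U,\tilde U$ be the total changes of $W,Z$. Let $q$ be the sum of $\eta_j^2(\rho_j+\lambda_j)$ over the stage, and $J$ the supremum of $\eta_j(|\chi_j|+|\zeta_j|+\psi_j)$. After truncating the stage at a finite time, (6) gives
$$
\mathbb Eq\le C(h^2+\mathbb EJ^2),\qquad \mathbb EJ^4\le C(1+\varepsilon^2h^2)\,\mathbb Eq.
$$
For large $h$, it follows that $\mathbb Eq\le Ch^2$ and $\mathbb EJ^4\le C\varepsilon^2h^4$. These bounds persist without truncation. The stopped martingales converge in $L^2$, so $U,\tilde U$ are defined even for an infinite stage.

The increments of $W$ and $Z$ have conditional covariance $\eta_j^2\tilde b_j\mathbb E\chi_j^2\ge0$. Therefore
$$g^2\le\mathbb E[(U+g)(\tilde U+g)].$$
Let $F=\{U>-g,\ \tilde U>-g\}$. The product is at most $(h+J)^2$ on $F$ and at most $J^2$ off $F$. Hence $\mathbb P(F)\ge1/(4n^2)-C\sqrt\varepsilon$. For small $\varepsilon$ and large $h$, Markov's inequality gives
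$$\mathbb P(F,\ J\le h,\ q\le h^3/n)\ge1/(8n^2).$$

With probability at least $(8n^2)^{-n}$, this event occurs in each of the first $n$ stages that are started. Each such stage that ends before $\tau$ raises $W+Z$ by at least $h/2-g\ge h/4$. These stages therefore cover $[0,T]$. Properties 1 and 2 follow, and neither martingale falls by more than $h/2+ng=h$. ∎

### A.4 Proof of Lemma 4.5

By symmetry, let $d_0>0$. Apply Lemma 4.4 with $b_j=1$, $\tilde b_j=0$, and $L$ a large multiple of $\Lambda$. For $j<\tau$ we have $\lambda_j\le h^2e^{h/2}$, so $z_j\le h$. Consider the sums over $j<T$ of
$$
\eta_jw_2|\xi|\,\mathbf 1_{d\ge h},\qquad \eta_j|\zeta|\,\mathbf 1_{d\ge h,\ z\le-h},\qquad \eta_j\psi\,\mathbf 1_{y\ge u_++h},\qquad \eta_jNp\,\mathbf 1_{u\ge y+h}. \tag{8}
$$
By (6) and (7), each term has conditional mean at most $Ce^{-3h/4}\eta_j^2\rho_j$. Stop the sums before $\sum\eta_j^2\rho_j$ exceeds $h^3$ and apply Markov's inequality. With probability at least $c_L/2$, properties 1–3 hold and all four sums are at most $1$. The rest of the proof is deterministic on this event, and implied constants do not depend on $\Lambda$ or $C_0$.

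Let $T^*$ be the minimum of $T$ and the first time that $d<h$. One update changes each of $\theta_i,y,Y,W,Z$ by $O(h)$, so bounds proved before $T^*$ extend to $T^*$. Before $T^*$, we have $\theta_2=\theta_{2,0}+Z+O(1)$ and $z=\min(X,\tilde X)$, where
$$
X=\theta_2-\theta_3,\qquad \tilde X=y+\theta_3+2\theta_2,\qquad X-\tilde X=u-y.
$$
Call an update *pushed* if $y<u+h$. The other updates add only $O(h)$ to $Y$ in total. Indeed, each either appears in the third sum in (8) or has $y<h$, and the latter kind is controlled by $\Delta Y\le\kappa\Delta y$.

*Step 1: $Z=O(h)$.* We know $Z\ge-h$. Up to the first time $i$ with $z_i>-h$, the second sum in (8) gives $|Z|\le1$. Let $i\le j<T^*$, and let $C_1h\ge h$ bound the one-step change of $u-y$. Split $[i,j]$ at the first and last times with $|u-y|\le C_1h$, if any exist. There are at most three pieces, of the following kinds.

- On the middle piece, $z=(X+\tilde X)/2+O(h)$ at both ends. Since $X+\tilde X=y+3\theta_2$, we get $\Delta z\ge\frac32\Delta Z-O(h)$.
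- On a piece where $u>y+h$ except at a split point, $z$ follows $\tilde X$. Since $\xi\ge-Np$, the fourth sum in (8) gives $\Delta\theta_3\ge-O(h)$. Thus $\Delta z\ge2\Delta Z-O(h)$.
- On a piece where $y>u+h$ except at a split point, $z$ follows $X$ and $\Delta Y=O(h)$. Thus $\Delta z\ge\Delta Z+\Delta W-O(h)$.

By property 3, each case gives $\Delta z\ge\Delta Z-O(h)$. As $z_j-z_i\le2h$, we conclude that $Z_j=O(h)$. Consequently,
$$
\theta_2=\theta_{2,0}+O(h),\qquad d=d_0+W-Y+O(h),\qquad u=u_0+2(W-Y)+O(h). \tag{9}
$$

*Step 2: lower bounds.* At a pushed update $i$, we have $u_i\ge y_0-h$ and $d_i=\min(u_i,y_i)-z_i\ge y_i-2h$. Hence
$$Y_i\le\kappa(y_i-y_0)\le\kappa d_i+O(h). \tag{10}$$
With (9) and $W_i\ge-h$, this gives $(1+\kappa)d_i\ge d_0-O(h)$. Since the last pushed update, or since time $0$ if there is none, $W-Y$ can have fallen by only $O(h)$. Therefore
$$d_j\ge d_0/(1+\kappa)-O(h),\qquad u_j\ge\min(u_0,y_0)-O(h).$$
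For large $C_0$ we obtain $d_j\ge d_0/C_0\ge h$, and so $T^*=T$.

*Step 3: upper bounds.* We have $\theta_{2,0}=-(d_0+\theta_{3,0})/2\ge-\Lambda h$ and $X=d+3\theta_2$. So for a suitable $C_2\ge1$, the inequality $d>C_2\Lambda h$ implies $X>2h$. It then also implies $\tilde X=z\le h$ and $u>y+h$. During an excursion of $d$ above $C_2\Lambda h$, the logit $\theta_3$ thus falls by at most $1$, and $d=-\theta_3-2\theta_2$ rises by $O(h)$. Hence $d=O(\Lambda h)$.

Now (10) gives $Y=O(\Lambda h)$, and (9) gives $W=O(\Lambda h)$. For $L/\Lambda$ large enough, $W+Z$ never reaches $Lh$, so $T=\tau$. Finally, $\eta_j$ and $\rho_j$ are bounded below before $\tau$, so property 1 forces $\tau<\infty$. ∎

## B Omitted proofs in Section 5

### B.1 Proof of Lemma 5.1

Let $T=T_x\wedge n$ and $Q=\mathbb E\sum_{j<T}(\rho_j+\min(\lambda_j,x^2))$. By (6) and Doob's inequality, both $\max_{j\le T}|W_j|$ and $\max_{j<T}\psi_j$ have mean at most $C\sqrt Q$. For $j<T$,
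$$u_j\le H:=\tfrac12x+\tfrac32\Big(|\theta_{3,0}|+\max_{i\le T}|W_i|\Big).$$
By (5), updates with $y_j\le H+x$ add at most $C(H+x+\max_{j<T}\psi_j)$ to $Y$. The others have $y_j\ge(u_j)_++x$, so (7) applies to them. Thus
$$\mathbb EY_T\le C(x+\sqrt Q+e^{-x}Q). \tag{11}$$

Since $\lambda\ge w_1w_2\rho$ and $4w_1w_2+(w_1-w_2)^2=1$, Lemma 4.1 gives the conditional bounds
$$
|\mathbb E\Delta d|\le\eta\,\mathbb E\psi,\qquad \mathbb E(\Delta d)^2\ge c(\rho+\lambda),\qquad \mathbb E(\Delta d)^4\le C(\rho+\lambda)(1+\lambda). \tag{12}
$$
Let $f(d)=\min(d^2,L^2x^2)$ with $L\ge2$. For $|d|<x$, we have $f(d+\Delta)\ge(d+\Delta)^2-16\Delta^4/(Lx)^2$. For a large constant $L$, every update before $T$ with $\lambda\le x^2$ therefore satisfies
$$\mathbb E\Delta f\ge c(\rho+\lambda)-2x\eta\,\mathbb E\psi.$$
An update with $\lambda>x^2$ reaches $|d|\ge x$ with probability at least $c$, by a jump. So the expected number of these before $T_x$ is $O(1)$, and each has $\Delta f\ge-x^2$.

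Summing gives $Q\le Cx^2+Cx\,\mathbb EY_T$. With (11), this yields $Q\le Cx^2$ and $\mathbb EY_T\le Cx$ for large $x$. Letting $n\to\infty$ proves both bounds. If $T_x=\infty$, then $\theta_3$ is bounded and $\rho$ is bounded below, which contradicts $\sum_j\rho_j<\infty$. ∎

### B.2 Proof of Lemma 5.2

We may assume $D\le\ell$. Condition on $(S,\iota)$. Given $N$ as well, $\theta_3'$ and $y'$ are fixed, and by (1), $z'$ decreases in $|d'|$ at rate at least $1/2$. So $z'\in I$ confines $\zeta$ to two intervals of length $O(D)$. From any starting point, Lemma 4.2(a) gives
$$\mathbb P(z'\in I)\le CD/\sqrt\lambda. \tag{13}$$

Generate the rewarded episodes by independent trials. Each trial is a loop of type $i$ with probability $\rho w_i$, or ends an episode with probability $1-\rho$. Let $z^{(n)}$ be the value of $z'$ computed from the first $n$ loops only, keeping $S$ and $\iota$ unchanged. Then $z^{(0)}=z+O(1)$, consecutive values differ by $O(1)$, and $z'=z^{(N)}$.

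If $z'\in I$, there is a first $n\le N$ with $z^{(n)}\ge t+\ell/2$, and $z^{(n)}=t+\ell/2+O(1)$. Condition on the trials up to that loop. The remaining trials form between $1$ and $B$ fresh episodes. Denote their statistics by $(\hat N,\hat\zeta)$. Since $p,\beta\le1-\rho$,
$$|z'-z^{(n)}|\le C\big(|\hat\zeta|+(1-\rho)\hat N\big),$$
and the right side has mean $O(1+\sqrt\lambda)$. By Markov's inequality and the argument for (13), the conditional probability of $z'\in I$ is at most
$$C\min\big\{(1+\sqrt\lambda)/\ell,\ D/\sqrt\lambda\big\}\le C\sqrt{D/\ell}.$$

If $\sqrt\lambda\le c_1\ell$ for a small constant $c_1$, Markov's inequality shows that $z'\ge t$ has conditional probability at least $1/2$. Otherwise, Lemma 4.2(b), applied to $|\hat\zeta|\le c\ell$, bounds that probability below by $c\ell/\sqrt\lambda$. In both cases the ratio of the two conditional probabilities is at most $C\sqrt{D/\ell}$. Averaging finishes the proof. ∎

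### B.3 Proof of Lemma 5.3

Let $\delta\in(0,1/8]$ be a constant chosen below. Call time $j$ *high* if $z_j\ge(2-\delta)\log x$. We claim that the expected number of high times before $T_x$ is $O(1)$. It suffices to show that from any high time, with probability at least $c$, the gap reaches $x$ after at most three high times. There are three cases.

*Case 1: $\sigma\ge x$.* A jump reaches $x$ at once.

*Case 2: $c\sqrt x\le\sigma\le|d|$.* A boost leads to Case 1.

*Case 3: the time is high and $|d|<\sigma<x$.* Here $\theta_3\le0$ by (1), and $\sigma\ge cx^{1-\delta/2}$. With probability at least $c$, a jump gives $|d'|\ge\sigma$ and $\theta_3'\le C$. By (13), we may also require $z'\notin[0,3\log x]$, at a cost of $o(1)$ in probability. If $z'>3\log x$, we are in Case 1.

Otherwise, restart the process and let $\tau$ be the first time with $z\ge\log x$. Before $\tau$ we have $\sigma_j=O(\sqrt x)$, so Lemma 4.5 applies with $h=|d'|/C_0$ and $\Lambda=C_0$. With probability at least a constant $c_2$ independent of $\delta$, it gives $\tau<\infty$ and $|d_\tau|\ge cx^{1-\delta/2}$.

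Apply Lemma 5.2 with $t=\log x$ and $\ell=\frac12\log x$ at each time before $\tau$. This gives
$$
\mathbb P\big(\tau<\infty,\ (2-2\delta)\log x\le z_\tau\le(2+\delta)\log x\big)\le C\sqrt\delta\sum_j\mathbb P(\tau=j+1)\le C\sqrt\delta.
$$
Choose $\delta$ so that this is at most $c_2/2$. If $z_\tau$ lies above that interval, we are in Case 1. If it lies below, then $c\sqrt x\le\sigma_\tau\le Cx^{1-\delta}\le|d_\tau|$, and we are in Case 2. The claim follows.

Now let $D=\sqrt{\log x}$ and $I=[2\log x-D,\ 2\log x+D]$. For large $x$, we have $z_0\notin I$. From a high time, (13) bounds the probability of landing in $I$ by $CD/\sqrt x$. From any other time, Lemma 5.2 bounds it by $C\sqrt{D/\log x}$ times the probability that the next time is high. By the claim, the sum over $j<T_x$ has expectation $O(D/\sqrt x+\sqrt{D/\log x})$, which tends to zero. ∎

### B.4 Proof of Proposition 5.4

Let $E_\omega$ be the event that $\sigma_j<\omega x$ for all $j<T_x$. We first show
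$$\lim_{\omega\downarrow0}\ \limsup_{x\to\infty}\ \mathbb P(E_\omega)=0. \tag{14}$$

Fix $A\ge2$ and $n\ge1$. Put $\Gamma=2AC_0$, $x_i=x\Gamma^{-i}$ and $t_i=T_{x_i}$. Call level $i\in\{1,\dots,n\}$ *good* if $|d_{t_i}|\le2x_i$ and $\theta_{3,t_i}\le Ax_i$.

At a good level, apply Lemma 4.5 with $h=x_i/C_0$, $\Lambda=AC_0$, and $\tau$ the first time from $t_i$ with $\sigma\ge\sqrt h$. On the event of that lemma, $h\le|d|<x_{i-1}$ up to $\tau$. Either $\sigma_\tau\ge h$, or a boost achieves $\sigma_{\tau+1}\ge h$ without enlarging $|d|$. So with conditional probability at least $c_A>0$, some $j\in[t_i,t_{i-1})$ has $\sigma_j\ge x_n/C_0$. These time intervals are disjoint, and any such success rules out $E_\omega$ when $\omega\le\Gamma^{-n}/C_0$.

By Lemma 5.1 and Markov's inequality, the probability that $\theta_{3,t_i}>Ax_i$ for at least half of the levels is at most $C/A$. The condition $|d_{t_i}|\le2x_i$ can fail only if some $j<T_x$ has $|\Delta d_j|>x_n$. For $\omega\le\eta$, (12) and Lemma 5.1 bound the probability that this happens on $E_\omega$ by $C(1+\omega^2x^2)x^2/x_n^4$. Therefore
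$$\limsup_{x\to\infty}\mathbb P(E_\omega)\le C/A+(1-c_A)^{n/2}+C\omega^2\Gamma^{4n}.$$
Choosing $A$, then $n$, then $\omega$ proves (14).

Let $D=\sqrt{\log x}$. By (14) and Lemma 5.3, with probability tending to one some $j<T_x$ has $z_j>2\log x+D$. At the first such $j$, for any fixed $M\ge1$, Lemma 4.2(a) bounds the conditional probability of $|d_{j+1}|\le Mx$ by $CMe^{-D/2}\to0$. Off that event, $T_x=j+1$ and $|d_{T_x}|>Mx$. ∎

Since $z\le y$ and $y$ is nondecreasing, this proof also shows that $\beta\to0$ almost surely.

### B.5 Proof of Theorem 3.1

Fix $A\ge1$ and let $x=(\log K)/(3A)$. By Lemma 5.1, outside an event of probability $C/A$, both $Y_j$ and $|\theta_{3,j}|$ are at most $Ax$ for all $j\le T_x$. Then $|u_j|\le2Ax$ for $j<T_x$.

By (4), the expected number of iterations spent waiting for update $j$ is at most $C/p_j\le C\rho_je^{|u_j|}$. By Lemma 5.1, the total waiting time over those $j<T_x$ with $|u_j|\le2Ax$ has mean at most $Cx^2e^{2Ax}=o(K)$. So with probability at least $1-C/A-o(1)$, the first $T_x$ updates also occur before iteration $K$.

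On this event, (5) gives $y_{T_x}\le5Ax+C$, and (4) gives
$$V_{T_x}\le C\exp\big(7Ax-\tfrac12|d_{T_x}|\big).$$
By Proposition 5.4, the right side is at most $K^{-m-1}$ with probability tending to one. The chance of any reward in the next $K^m+1$ iterations is then at most $2B/K$. Without a reward, the policy does not change. The event in the theorem thus has probability at least $1-C/A-o(1)$, and $A$ is arbitrary. ∎

## C Omitted proofs in Section 6

### C.1 Proof of Proposition 6.1

For $i=1,2$, equation (2) gives
$$\Delta(\theta_i-\theta_3)=\eta_j\big(\pm\zeta-(1+w_i)\xi\big). \tag{15}$$
If both differences tend to $-\infty$, then $V\ge p\to1$.

*Case 2.* The martingale $W$ is bounded in $L^2$, so $\theta_3$ is almost surely bounded below. By (1) and (4), $\lambda$ is then bounded. Counting all iterations, each $\theta_i-\theta_3$ is therefore a convergent martingale part minus the partial sums of
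$$\sum_k\eta^{(k)}(1+w_i)BV_\mu^{\pi_k}\big(1-V^{\pi_k}(s_1)\big).$$
The two series converge or diverge together. If they diverge, we are done. Otherwise $p$ has a positive limit, and $V$ converges because $y$ is monotone. Then $\sum_k\eta^{(k)}=\infty$ forces the limit of $V$ to be $1$.

*Case 1.* The same argument applies with no martingale part.

*Case 3.* Now $\rho=\gamma(1-p)(1-\beta)$, while (15) and $\mathbb E[\xi\mid S]=S(1-V)$ still hold. We have $1-V\ge(1-\gamma)(1-p)$ and $\mathbb EN^2\le C_\gamma(1-p)$. So (15) has mean at most $-c_\gamma(1-p)$ and second moment at most $C_\gamma(1-p)$. If $\sum_j(1-p_j)<\infty$, then $p\to1$. Otherwise, the martingale strong law sends both differences to $-\infty$.

*The upper limit.* Suppose $V_j\le1-\epsilon$ for all large $j$. Then $\theta_3$ eventually has drift at least $\eta\epsilon$, with bounded variances, so $\theta_3\to\infty$ and $\lambda$ is bounded. The strong law applied to (15) gives $V\to1$, a contradiction. ∎

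### C.2 Proof of Theorem 6.2

On the event $\{\inf_jV_j>0\}$, each iteration has conditional probability bounded below of containing a rewarded episode that starts at $s_2$. By Lévy's conditional Borel–Cantelli lemma, such iterations almost surely have positive lower density. Also, (3) gives $e^{y_{j+1}}-e^{y_j}\ge\eta_j\iota_j/\kappa$. So almost surely on this event, for some $v>0$ and all $j$,
$$V_j\ge v,\qquad \eta_j\ge v(j+1)^{-a},\qquad e^{y_j}\ge v(j+1)^{1-a}. \tag{16}$$

Fix $v$, and let $\tau_v$ be the first time (16) fails. Constants may now depend on $v$ and $a$. We show that, given the past at any large $j_0<\tau_v$, the event $\tau_v<\infty$ has probability at least $c$. Lévy's zero–one law then gives $\tau_v<\infty$ almost surely. Applying this to all rational $v>0$ proves the theorem, since every $V_j$ is positive.

Before $\tau_v$, (4) and (16) give
$$y\ge u-C,\qquad 1/\eta_j\le Ce^{\alpha y},\qquad\text{where }\alpha=\frac a{1-a}<1.$$
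Let $x=\max(y,|\theta_1|,|\theta_2|,|\theta_3|)$ at time $j_0$. Then $j_0\le Ce^{2x}$, so $x$ is large. Let $A\ge3$ and $\varepsilon>0$ be constants chosen below, and put $h=2Ax$. Let $\tau$ be the first $j\ge j_0$ with
$$j=\tau_v,\qquad\text{or}\qquad j\ge e^{Ax},\qquad\text{or}\qquad\sigma_j>\varepsilon x.$$
Before $\tau$, we have $\eta_j\ge e^{-h/4}$ and $z_j\le h$. Restart $W,Y,Z$ at $j_0$.

*Step 1: lengthening the episodes.* Let $j_1$ be the minimum of $\tau$ and the first time from $j_0$ with $u\ge(C_0+2)h$. Take $b_j=-\operatorname{sgn}d_j$ and $\tilde b_j=|w_1-w_2|/2$. Since $\Delta|d|\ge\operatorname{sgn}(d)\Delta d$, equation (2) gives
$$\Delta u\ge\tfrac32\Delta W+\Delta Z-2\Delta Y. \tag{17}$$
Apply Lemma 4.4 with $x$ in place of $h$, stopping time $j_1$, and $L$ a large multiple of $A$.

By (7), an update with $(1-\alpha)y\ge u_++x$ has $\mathbb E\Delta Y\le Ce^{-x}\eta_j^2\rho_j$. As in (8), we may assume that these updates add at most $1$ to $Y$. By (5), for any $H\ge0$, the updates with $u\le H$ then add at most $C(H+x)$ to $Y$.

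Take $H=0$, and apply (17) from the last time with $u>0$, or from $j_0$ if there is none. This gives $u\ge-C_3x$ throughout, with $C_3$ independent of $A$. Taking $H=(C_0+2)h$ gives $Y\le Ch$, and then $W+Z\le Ch$ by (17). For $L/A$ large enough, the steering therefore lasts until $j_1$. At that time $\theta_3\le Ch$ and $|d|=2u+3\theta_3\le Ch$.

*Step 2: reaching large noise.* If $j_1<\tau$, then $|d|=\min(u,y)-z\ge C_0h$ at $j_1$. Lemma 4.5 applies with a constant $\Lambda$. With probability at least $c$, it gives $u\ge0$ and $Y\le Ch$ from $j_1$ up to $\tau$.

On the events of both steps, $\rho\ge ce^{-C_3x}$ throughout, and hence
$$\sum_{j_0\le j<\tau}\eta_j^2\le Ch^3e^{C_3x}.$$
If $\tau\ge e^{Ax}$, then (16) bounds this sum below by $ce^{(1-2a)Ax}$. Choose $A=(C_3+3)/(1-2a)$, which excludes this for large $x$. Then choose $\varepsilon$ small enough for both lemmas. We conclude that, with probability at least $c$, we have $\tau<e^{Ax}$, $Y_\tau\le Cx$, and either $\tau=\tau_v$ or $\sigma_\tau>\varepsilon x$.

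*Step 3: the collapse.* If $\sigma_\tau>\varepsilon x$, then $z_\tau>0$, so $\theta_{3,\tau}\le0$ by (1). By (5), $y_\tau\le Cx$. With probability at least $c_M$, a jump gives
$$u'-y'\ge\tfrac12M\varepsilon x-Cx.$$
For a large constant $M$, (4) yields $V'\le\kappa e^{-x}<v$. Thus $\tau_v<\infty$ with conditional probability at least $c$, as required. ∎
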